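# A note on the number of thresholds needed for conditional PAC-efficient reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A router usually chooses between an expert model and a fast model by comparing a difficulty score with one calibrated threshold. We ask whether one threshold is the right choice for a conditional (pointwise) PAC guarantee when the score is ideal, meaning that the fast model's failure probability is nondecreasing in it. For a known distribution, one random threshold is optimal. With $n$ calibration samples, it is not. The minimax excess expert usage has order $n^{-1/3}$ for every fixed number of thresholds, but order $n^{-1/2}$ for unrestricted routers. When the number $k$ of thresholds grows at least as a power of $n$, the order is $n^{-1/2}+(nk^2\log n)^{-1/3}$. Thus order $n^{1/4}/\sqrt{\log n}$ thresholds are necessary and sufficient for the optimal rate.

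## 1 Introduction

Answering easy prompts with a cheap model is a standard way to reduce the cost of reasoning. PAC reasoning (Zeng et al., 2025) does so with a marginal guarantee, by calibrating a single threshold on a difficulty score. Zeng (2025) introduced the conditional version of this guarantee and showed that, without assumptions, it admits only trivial routers. This parallels the limits of conformal prediction (Vovk, 2012; Barber et al., 2021). Later work keeps threshold routers and weakens the guarantee to groups or prescribed sets of inputs (Huang et al., 2026; Zeng and Jing, 2026).

We keep the pointwise guarantee and grant the premise behind thresholding: a higher score means a higher chance of failure. A known tool then applies. Monotone regression functions have finite-sample confidence bands (Yang and Barber, 2019; Dimitriadis et al., 2023), and an upper band yields a conditionally valid router with one random threshold. Its excess cost is controlled by the band width, of order $(\log n/n)^{1/3}$.

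However, the conditional guarantee averages over the calibration data, so it charges only for a router's bias. Three results on bias are closest to ours. Dai et al. (2020) show that isotonic least squares can have pointwise bias of cube-root order, up to logarithms. Derumigny and Schmidt-Hieber (2023) show that small bias forces large pointwise fluctuations. Niazadeh et al. (2021) characterize the polytopes whose vertices can be sampled without bias from coin flips, and their condition excludes the polytope of monotone vectors. None of these gives a rate for all threshold rules, whose fluctuations may be as large as we like.

In this note, we show that every bounded number of thresholds is polynomially suboptimal, and we determine how many are needed. Our routers satisfy the pointwise guarantee exactly at every sample size, with no smoothness assumption and no knowledge of the score distribution. They improve the confidence-band rate to the optimal $n^{-1/2}$.

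## 2 Preliminaries

### 2.1 Routers with several thresholds

Fix a fast model $\tilde f:\mathcal X\to\mathcal Y$, a loss $\ell$, a score $s:\mathcal X\to\mathbb R$, a tolerance $\epsilon>0$ and a level $\alpha\in(0,1)$. The calibration data are $n$ independent pairs $(X_i,Y_i)\sim P$, where $Y_i$ is the expert's answer. This answer may be random given the input, as under sampled decoding. The failure label is $L=\mathbf 1\{\ell(\tilde f(X),Y)>\epsilon\}$.

A possibly randomized algorithm turns the data into a router $g:\mathcal X\to\{0,1\}$. The composite model $\hat f$ calls the expert when $g(x)=1$. Its pointwise risk is $R(\hat f;x)=\mathbf 1\{g(x)=0\}\,\ell(\tilde f(x),Y)$, where $Y$ is a fresh expert answer at $x$. All maps are assumed jointly measurable.

A *$k$-threshold router* has the form
$$g(x)=\#\{j\le k: s(x)>\tau_j\}\bmod 2,\qquad \tau_1,\dots,\tau_k\in[-\infty,\infty].$$
For $k=1$ this is the router of Zeng et al. (2025).

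To exclude degenerate problems, we assume that some law $\mu$ on $\mathcal X$ makes $s(X)$ atomless. We also assume that there are maps $y_0,y_1$ with $\ell(\tilde f(x),y_0(x))\le\epsilon<\ell(\tilde f(x),y_1(x))$ for all $x$.

### 2.2 Conditional PAC efficiency and its cost

**Definition 1 (Ranked distribution).** A distribution $P$ is *ranked* if $s(X)$ is atomless and $P(L=1\mid X=x)=h(s(x))$ for some nondecreasing $h:\mathbb R\to[0,1]$.

**Definition 2 (Conditional PAC efficiency, after Zeng, 2025).** An algorithm is *valid* if $\mathbb P(R(\hat f;x)>\epsilon)\le\alpha$ for every ranked $P$ and $P_X$-almost every $x$.

The probability in Definition 2 equals $h(s(x))\,\mathbb P(g(x)=0)$. Validity therefore means
$$\mathbb P(g(x)=1)\ge w(h(s(x))),\qquad w(p):=(1-\alpha/p)_+,\quad w(0):=0. \tag{1}$$
The function $w$ is nondecreasing, $1/\alpha$-Lipschitz and at most $1-\alpha$.

If $h$ is known, equality in (1) is attained by $g(x)=\mathbf 1\{w(h(s(x)))>U\}$ with $U$ uniform on $[0,1)$. Up to a null set, this is a single-threshold router. We measure the excess expert usage over this oracle:
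$$\mathcal E_n(k)=\inf_{\mathcal A}\ \sup_{P\text{ ranked}}\Big\{\mathbb P(g(X)=1)-\mathbb E\,w(h(s(X)))\Big\}.$$
The infimum is over valid algorithms that always output a $k$-threshold router. For $\mathcal E_n(\infty)$, arbitrary routers are allowed.

## 3 Suboptimality of single-threshold routing

**Theorem 3 (Cost of a threshold budget).** *There are constants $c,C>0$, depending only on $\alpha$, such that the following hold for all $n\ge2$ and $k\ge1$.*

*(a) Boundedly many thresholds:*
$$c\,k^{-2}n^{-1/3}\le\mathcal E_n(k)\le C\,n^{-1/3}.$$

*(b) Unrestricted routers:*
$$c\,n^{-1/2}\le\mathcal E_n(\infty)\le C\,n^{-1/2}.$$

*(c) Any budget:*
$$c\big(n^{-1/2}+(nk^2\log n)^{-1/3}\big)\le\mathcal E_n(k)\le C\big(n^{-1/2}+(nk^2)^{-1/3}\big).$$

*(d) For every $\gamma>0$ there is $C_\gamma$, depending only on $\alpha$ and $\gamma$, such that for $k\ge n^\gamma$,*
$$\mathcal E_n(k)\le C_\gamma\big(n^{-1/2}+(nk^2\log n)^{-1/3}\big).$$

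*In particular, $\mathcal E_n(k_n)=O(n^{-1/2})$ if and only if $k_n=\Omega(n^{1/4}/\sqrt{\log n})$.*

**Remark 4.** An optimal score-based router must sometimes defer an input while giving the fast model one that it knows to be at least as hard. This is peculiar to the conditional guarantee. Under a ranked distribution, replacing a router by the single threshold with the same expert usage never increases its marginal failure probability.

**Remark 5.** Our routers use only the pairs $(s(X_i),L_i)$. If one assumes merely that the score is atomless and that $P(L=1\mid s(X))$ is nondecreasing, they give the guarantee conditionally on the score, with the same bounds. This version also applies to deterministic experts with imperfect scores.

*Proof of Theorem 3.* Steps 1–3 prove the lower bounds and Steps 4–7 the upper bounds. Unnumbered constants may change from line to line. Constants, and the meaning of "large $n$", depend only on $\alpha$, and in Step 7 also on $\gamma$.

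**Step 1: the lower bound in (b).** Fix a valid algorithm with worst-case excess $\mathcal E$. Take $X\sim\mu$, $L\sim\mathrm{Bernoulli}(h(s(X)))$ and $Y=y_L(X)$. After applying the distribution function of $s(X)$ to scores and thresholds, we may assume that the score is uniform on $[0,1]$.

We only use functions with $0\le\operatorname{logit}h-\operatorname{logit}\alpha\le1$. On this range, the derivative of $w$ with respect to the logit lies between $c_1:=(1-\alpha)/e$ and $1$.

For $t\in\{0,\frac12,1\}$, let $h_t$ be constant with $\operatorname{logit}h_t=\operatorname{logit}\alpha+t/\sqrt n$. The statistic $Z=\int g\,d\mu$ satisfies
$$\mathbb E_0Z\le\mathcal E,\qquad \mathbb E_{1/2}Z\ge c_1/(2\sqrt n),\qquad \mathbb E_1Z\le\mathcal E+n^{-1/2}.$$
Lemma 6(i) with $\rho=1$ gives $c_1^2/(4n)\le4\mathcal E(\mathcal E+n^{-1/2})$, so $\mathcal E\ge cn^{-1/2}$. This also proves the other lower bounds for bounded $n$, and the one in (c) for $k>n^{1/4}$.

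**Step 2: a random staircase.** Now suppose the algorithm uses $k$ thresholds, and regard $g$ as a function of the score. Divide $[0,1]$ into $M$ equal cells, and each cell into $T$ slots of length $2\omega=1/(MT)$. For a slot with center $z$, put
$$\Gamma_z=\frac1\omega\int_z^{z+\omega}g-\frac1\omega\int_{z-\omega}^zg\ \in[-1,1].$$
This vanishes unless a threshold lies in the interior of the slot.

Let $h$ be a step function that jumps only at slot centers, and let $\Delta_z$ be the jump of $w\circ h$ at $z$. By (1), the function $\mathbb P(g=1)-w\circ h$ is nonnegative almost everywhere, and its integral is at most $\mathcal E$. Hence
$$\sum_z|\Gamma_z|\le k,\qquad \sum_z|\mathbb E_h\Gamma_z-\Delta_z|\le\mathcal E/\omega. \tag{2}$$

We use a product prior, in the manner of Assouad (1983). For each cell $j$, draw two of its slot centers $z_j,z_j'$ and a type $t_j\in\{0,\frac12,1\}$, all uniformly and independently. Set
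$$\operatorname{logit}h(u)=\operatorname{logit}\alpha+\frac1M\sum_{j=1}^M\Big(t_j\mathbf 1\{u>z_j\}+(1-t_j)\mathbf 1\{u>z_j'\}\Big).$$
Varying $t_j$ alone gives three functions as in Lemma 6, with $\rho=\eta=1/M$.

Write $\langle\cdot\rangle_{j,t}$ for expectation over the prior, the data and the algorithm, given $t_j=t$. This event has probability $1/3$, so (2) gives, for each $t$,
$$\sum_j\langle|\Gamma_{z_j}|\rangle_{j,t}\le3k,\qquad \sum_j\big|\langle\Gamma_{z_j}-\Delta_{z_j}\rangle_{j,t}\big|\le3\mathcal E/\omega. \tag{3}$$
Given $t_j=0$, the center $z_j$ is independent of the router. Averaging over its $T$ values gives
$$\sum_j\langle|\Gamma_{z_j}|\rangle_{j,0}\le3k/T. \tag{4}$$

**Step 3: the lower bounds in (a) and (c).** For (a), take $M=\lceil n^{1/3}\rceil$. When $t_j=\frac12$ we have $\Delta_{z_j}\ge c_1/(2M)$. By Lemma 6(i), Cauchy–Schwarz, (3) and (4),
$$\frac{c_1}2-\frac{3\mathcal E}\omega\le\sum_j\langle|\Gamma_{z_j}|\rangle_{j,1/2}\le\frac{6k}{\sqrt T}+\frac{M^2}n.$$
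With $T=\lceil(48k/c_1)^2\rceil$ and $n$ large, the right side is at most $c_1/4$. Thus $\mathcal E\ge c_1\omega/12\ge ck^{-2}n^{-1/3}$.

For (c), assume $k\le n^{1/4}$. Take $T=2$ and $M=\lceil C_1(nk^2\log n)^{1/3}\rceil$ with $C_1\ge1$. If $z_j=z_j'$, then $h$ does not depend on $t_j$. Otherwise, changing $t_j$ from $0$ to $1$ raises $\Delta_{z_j}$ by at least $c_1/M$. By (3) and Lemma 6(ii),
$$\frac{c_1}2-\frac{6\mathcal E}\omega\le\sum_j\big(\langle\Gamma_{z_j}\rangle_{j,1}-\langle\Gamma_{z_j}\rangle_{j,0}\big)\le6\kappa k+\frac{4M}n,$$
provided $\kappa\le1$. Here $\kappa k\le2C_1^{-3/2}+2n^{-1/4}\log n$. Choosing $C_1$ large and then $n$ large makes $\kappa\le1$ and the right side at most $c_1/4$. Thus $\mathcal E\ge c/M$. Together with Step 1, this proves the lower bound in (c).

**Step 4: reduction to sorted labels.** Always deferring is valid, so for the upper bounds we may assume that $n$ is large. Let $J=2^D$ satisfy $n^{1/3}/2\le J\le\sqrt n$. Put $m=\lfloor n/(2J)\rfloor$ and $N=2mJ$. Then $N\ge n/2$ and $m\ge\sqrt n/4\ge J/4$.

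Keep the first $N$ observations and sort their scores as $S_1<\dots<S_N$, with $S_0=-\infty$. Given the scores, the sorted labels are independent Bernoulli variables with nondecreasing means $p_i=h(S_i)$. Put $p_0=0$.

A *node* of depth $d\le D$ is one of the $2^d$ consecutive runs of $2m_d:=N2^{-d}$ ranks. Nodes of depth $D$ are *blocks*. A node $I=(u,v]$ governs the scores in $(S_u,S_v]$. Let $I^-$ be the preceding node of the same depth and $I^+,I^{++}$ the next two, when they exist. Put $a_I=p_u$, and let $b_I$ be the value of $p$ at the last rank of $I^+$. At each depth, the intervals $[a_I,b_I]$ cover almost every point at most twice.

We will construct a data-dependent deferral probability $\psi:\mathbb R\to[0,1]$. It takes a constant value $\psi_B$ on each block $B$, and it equals $1$ on the last block and beyond. For every realization of the scores, it will satisfy
$$\mathbb E\psi_B\ge w(p_v)\ \text{ for each block }B=(u,v],\qquad \sum_B\big(\mathbb E\psi_B-w(a_B)\big)\le C. \tag{5}$$
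In (5) and in Steps 5–7, probabilities and expectations are conditional on the scores.

Lemma 7 turns $\psi$ into a router. Since $a_B\le h\le p_v$ on the scores governed by $B$, the first part of (5) gives validity. By the second part, the excess is at most $C$ times the expected largest probability mass of the $J+1$ score intervals. These masses are Beta variables with means at most $1/J$ and variances summing to at most $1/N$. So (5) implies that the excess is at most $C(1/J+N^{-1/2})\le C/J$.

**Step 5: one threshold.** Take $J\le n^{1/3}$. Let $\bar L_j$ be the mean label in block $j$ and $\bar p_j$ its expectation. The isotonic fit
$$\hat p_j=\max_{u\le j}\min_{v\ge j}\operatorname{mean}(\bar L_u,\dots,\bar L_v)$$
is nondecreasing and satisfies $\sum_j\hat p_j=\sum_j\bar L_j$ (Robertson et al., 1988).

Taking $u=j$ shows that $\bar p_j-\hat p_j$ is at most the largest absolute running mean of the errors $\bar L_v-\bar p_v$, $v\ge j$. By Doob's inequality on dyadic ranges, that maximum has second moment at most $\sum_{i\ge0}4^{-i}\cdot4\cdot2^{i+1}/(8m)=2/m$. Hence $\mathbb E(\bar p_j-\hat p_j)_+\le\sqrt{2/m}$. The sum identity then gives $\sum_j\mathbb E(\hat p_j-\bar p_j)_+\le J\sqrt{2/m}$.

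On block $j<J$, set $\psi=w(\hat p_{j+1})+\alpha^{-1}\sqrt{2/m}$, which is at most $1$ for large $n$. Its expectation is at least $w(\bar p_{j+1})$. The sum in (5) is at most $1+\alpha^{-1}(2J\sqrt{2/m}+2)\le C$. Since $\psi$ is nondecreasing, Lemma 7 uses one threshold. This completes (a).

**Step 6: many thresholds.** We use long averaging windows where $h$ is close to $\alpha$, the kink of $w$, and short windows elsewhere. The selection is in the spirit of Lepski (1991).

Call labels of odd rank *pilot* labels and the others *main* labels. Put $\nu_d=2^{3d/4}N^{-1/2}$, so that $m_d\nu_d^2=2^{d/2}/2$. A node $I$ of depth $d$ is *quiet* if $I^-$ and $I^{++}$ exist, the pilot mean on $I^-$ is at least $\alpha-\nu_d$, and the pilot mean on $I^{++}$ is at most $\alpha+\nu_d$.

Starting from the root, halve every node that is neither quiet nor a block. The last block is always a leaf, and below "leaf" refers to the others. On a leaf $I$ of depth $d$, set
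$$\psi_I=w\Big(\frac{K_I+1}{m_d+1}\Big),$$
where $K_I$ counts the failures among the main labels of $I^+$.

*Validity.* For $I=(u,v]$, these labels are independent of the pilot labels and have means in $[p_v,b_I]$. Stochastic ordering and Lemma 8 give $\mathbb E[\psi_I\mid\text{pilot}]\ge w(p_v)$, which proves the first part of (5). They also give
$$\mathbb E[\psi_I\mid\text{pilot}]-w(a_I)\le C\Big(\frac1J+(b_I-a_I)+m_d^{-1/2}e^{-m_d(b_I-\alpha)^2}\Big). \tag{6}$$

*Cost.* A leaf of depth $d$ contains $J2^{-d}$ blocks. So it suffices to bound by $C/J$ the expected sum of (6) over leaves, with weights $2^{-d}$. The first term is immediate.

For the second term, depth $D$ contributes at most $2/J$. Shallower leaves are quiet. For every $p\in[a_I,b_I]$, Hoeffding's inequality gives
$$\mathbb P(I\text{ is quiet})\le\exp\big(-2m_d(|p-\alpha|-\nu_d)_+^2\big).$$
Integrate over $p\in[a_I,b_I]$ and sum over the nodes of depth $d$. This yields $\sum_I(b_I-a_I)\,\mathbb P(I\text{ is quiet})\le C\nu_d$. Finally, $\sum_d2^{-d}\nu_d\le CN^{-1/2}$.

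For the third term, fix $d\ge1$. If $|b_I-\alpha|>\nu_d/4$, the exponential in (6) is at most $e^{-c2^{d/2}}$. Otherwise, $I^+$ ends in the run of ranks where $|p_i-\alpha|\le\nu_d/4$. For all but boundedly many such $I$, the parent $H$ has both $H^-$ and $H^{++}$ inside this run. Since $\nu_{d-1}>\nu_d/2$, such a parent fails to be quiet with probability at most $2e^{-c2^{d/2}}$. Only then can $I$ be a leaf. The third term therefore contributes at most
$$C\sum_dm_d^{-1/2}\big(e^{-c2^{d/2}}+2^{-d}\big)\le CN^{-1/2}.$$
This proves (5).

*Number of thresholds.* Let $\mathcal G_{\rm p}$ be the event that every mean of $l$ consecutive pilot labels, for every $l$, is within $\sqrt{2\log n/l}$ of its expectation. Define $\mathcal G_{\rm m}$ likewise for main labels. Each event fails with probability at most $2/n^2$.

Put $\sigma_d=\sqrt{2\log n/m_d}$. On $\mathcal G_{\rm p}$, a quiet node has $[a_I,b_I]$ within distance $\nu_d+\sigma_d$ of $\alpha$. Consequently
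$$\sum_{\text{leaves}}(b_I-a_I)\le2+4\sum_{d<D}(\nu_d+\sigma_d)\le C. \tag{7}$$

Let $\xi_H$ be the centered main mean on a node $H$, and let $V(\psi)$ be the variation defined in Lemma 7. Since $w(a_I)$ is nondecreasing along the leaves,
$$V(\psi)\le3+2\sum_{\text{leaves}}|\psi_I-w(a_I)|,\qquad |\psi_I-w(a_I)|\le C\Big(|\xi_{I^+}|+\frac1J+b_I-a_I\Big). \tag{8}$$
Each $\xi_H$ is the average of its children's values, so $\sum_{\text{nodes}}|\xi_H|\le2\sum_{\text{blocks}}|\xi_B|$. The sum over blocks has mean at most $J/(2\sqrt m)$ and variance at most $J/(4m)$. By Chebyshev's inequality, (7) and (8),
$$V(\psi)+2\le C_2J^{3/2}n^{-1/2}$$
with probability at least $1-C/J$. Whenever this inequality fails, replace $\psi$ by $1$. Doing so preserves (5).

If $k\ge C_2$, let $J$ be the largest power of two not exceeding $\min\{\sqrt n,(nk^2/C_2^2)^{1/3}\}$. The router then has at most $k$ thresholds and excess at most $C/J$. If $k<C_2$, use Step 5. This completes (b) and (c).

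**Step 7: gaining the logarithm.** Put $\beta=\min\{\gamma/7,1/25\}$ and suppose $J\ge n^{1/3+4\beta}$. Define
$$r=\lceil2/\beta\rceil,\quad \lambda=r^{-2}\sqrt{m\log n},\quad \delta=\frac{n^{-\beta}}{\sqrt m},\quad \zeta=\frac{n^{\beta}}{\sqrt m},\quad W=\lceil n^{3\beta}\rceil. \tag{9}$$
Note that $J/\lambda\ge n^{6\beta}/\sqrt{\log n}$. We modify Step 6 so that the variation is at most $CJ/\lambda$.

For a leaf $I$, let $B_I$ be the first block to its right. Let $q_I$ be the pilot mean on the $W$ blocks preceding $I$, and $q_I'$ the pilot mean on the $W$ blocks following $B_I$. Call $I$ *flat* if these blocks exist, $q_I'\le q_I+3\delta$, and $q_I\ge\alpha+\zeta$.

On a flat leaf, apply Lemma 9 to the main labels of $B_I$ with $q=q_I$, obtaining $\tilde Z_I\in[-\zeta,\zeta]$. Replace $\psi_I$ by
$$w(q_I)+w'(q_I)\tilde Z_I.$$
This is nonnegative because $w(q_I)\ge\zeta/q_I\ge w'(q_I)\zeta$. Then add $C_3/J$ on every leaf. For large $n$, all values remain at most $1$.

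*Validity and cost.* Condition on pilot labels in $\mathcal G_{\rm p}$. Both $q_I$ and $q_I'$ are then within $\delta$ of their unconditioned means. So for a flat leaf $I=(u,v]$, the number $a_I$ and all $p_i$ with $i\in B_I$ lie in $[q_I-\delta,q_I+4\delta]$, and they exceed $\alpha$.

Let $\bar p\in[p_v,b_I]$ be the expected main mean on $B_I$. By Lemma 9 and Taylor's theorem,
$$\mathbb E[\psi_I\mid\text{pilot}]=w(\bar p)+C_3/J+O(\delta^2+1/n),$$
and the error is $O(1/J)$. For large enough $C_3$, every leaf therefore satisfies $\mathbb E[\psi_I\mid\text{pilot}]\ge w(p_v)+1/J$ as well as (6). Since $\mathbb P(\mathcal G_{\rm p}^c)\le2/n^2$, both parts of (5) follow.

*Variation on flat leaves.* Given pilot labels in $\mathcal G_{\rm p}$, we have $|\psi_I-w(a_I)|\le C(\delta+|\tilde Z_I|+1/J)$. The blocks $B_I$ are distinct, so the $|\tilde Z_I|$ are independent. They lie in $[0,\zeta]$ and have means at most $C/\lambda$. Since $\delta\le1/\lambda$, Hoeffding's inequality bounds the total contribution by $CJ/\lambda$, except with probability $\exp(-2J/(\lambda\zeta)^2)\le1/n$.

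*Variation on other leaves.* Work on $\mathcal G_{\rm p}\cap\mathcal G_{\rm m}$. The second bound in (8) holds with $|\xi_{I^+}|\le\sigma_D$. If $a_I\le\alpha-\zeta$, this noise term can be dropped, because $\sigma_D+1/m\le\zeta$ and $w$ vanishes below $\alpha$. In view of (7), it remains to count the non-flat leaves with $a_I>\alpha-\zeta$, each at a price of $C\sigma_D$.

Call a leaf *steep* if the blocks defining $q_I,q_I'$ do not all exist, or if $p$ rises by more than $\delta$ over the run they span. Each rank lies in at most $2W+2$ such runs. So there are at most $CW/\delta$ steep leaves, and they contribute at most $Cn^{4\beta}\sqrt{\log n}\le CJ/\lambda$.

A leaf that is not steep has $q_I'\le q_I+3\delta$. If it is also not flat, then $q_I<\alpha+\zeta$. Every remaining leaf therefore lies in the run $\mathcal R=\{i:|p_i-\alpha|\le3\zeta\}$.

If $\nu_{d-1}\ge4\zeta$, every node $H$ of depth $d-1$ with $H^-,H^{++}\subset\mathcal R$ is quiet. In that case $\mathcal R$ contains boundedly many leaves of depth $d$. The depths with $\nu_{d-1}<4\zeta$ have at most $C(\zeta\sqrt N)^{4/3}$ nodes altogether. So at most
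$$C\big(\log n+n^{4\beta/3}J^{2/3}\big)\le J/\log n$$
leaves remain, and they contribute at most $CJ/\lambda$.

We conclude that $V(\psi)+2\le C_4J^{3/2}(n\log n)^{-1/2}$ with probability at least $1-C/n$. As before, replace $\psi$ by $1$ when this fails. Let $J$ be the largest power of two not exceeding $\min\{\sqrt n,(nk^2\log n/C_4^2)^{1/3}\}$. For $k\ge n^\gamma$ and large $n$, it satisfies $J\ge n^{1/3+4\beta}$. The router has at most $k$ thresholds and excess at most $C/J$, which proves (d). $\square$

## 4 Conclusion

A correctly ordered score makes conditional PAC efficiency attainable at excess cost $n^{-1/2}$. This order is unavoidable even when the failure probability is an unknown constant. A single threshold cannot attain it, although the oracle is itself a single threshold. To be nearly unbiased, one threshold would have to land on jumps of the failure probability that the data cannot locate. A router with many thresholds can follow local noise and let the average over calibration sets remove it.

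The rates are sharp for bounded $k$ and for $k\ge n^\gamma$. When $k$ tends to infinity more slowly than every power of $n$, our bounds differ by a factor of at most $O((\log n)^{1/3})$, and the exact order remains open. We have not optimized the constants.

## A Technical Lemmas

Part (ii) of the first lemma is a change-of-expectation bound of the kind used by Derumigny and Schmidt-Hieber (2023).

**Lemma 6 (Likelihood comparison).** *In the model of Step 1, let $\operatorname{logit}h_{1/2}$ be the average of $\operatorname{logit}h_0$ and $\operatorname{logit}h_1$. Suppose the latter two differ by at most $\eta$ and agree outside an interval of length $\rho$. Let $Z\in[-1,1]$ be a possibly randomized statistic of the $n$ observations, and put $v=n\rho\eta^2$.*

*(i) If $v\le1$, then*
$$\mathbb E_{1/2}|Z|\le2\sqrt{\mathbb E_0|Z|\,\mathbb E_1|Z|}+\frac{1-\rho}{n\rho}.$$

*(ii) If $n\ge3$ and $\kappa:=2(\sqrt{v\log n}+\eta\log n)\le1$, then*
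$$|\mathbb E_1Z-\mathbb E_0Z|\le2\kappa\,\mathbb E_1|Z|+4/n.$$

*Proof.* A label with logit $\theta$ has likelihood $e^{\theta L-A(\theta)}$, where $A(\theta)=\log(1+e^\theta)$ and $0\le A''\le1/4$.

(i) For a score in the interval, the likelihood under $h_{1/2}$ is at most $e^{\eta^2/32}$ times the geometric mean of the other two. Outside the interval, all three agree. If at most $2n\rho$ scores fall in the interval, the product of these factors is at most $e^{1/16}<2$. Apply Cauchy–Schwarz on this event and Chebyshev's inequality to its complement.

(ii) The log-likelihood ratio of $h_0$ to $h_1$ is a sum of $n$ independent terms. Under either hypothesis, each term is bounded by $\eta$ in absolute value, has second moment at most $\rho\eta^2$, and has mean at most $\rho\eta^2/8$ in absolute value. By Bernstein's inequality, the sum lies in $[-\kappa,\kappa]$ except with probability $2/n$ under either hypothesis. On that event, the likelihood ratio is within $2\kappa$ of $1$. Splitting both expectations on this event gives the claim. $\square$

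The next lemma is a form of systematic sampling (Madow, 1949).

**Lemma 7 (Rounding to thresholds).** *Let $\psi:\mathbb R\to[0,1]$ be a left-continuous step function with successive values $\psi_1,\dots,\psi_l$. Put $\psi_0=0$ and $V(\psi)=\sum_j|\psi_j-\psi_{j-1}|$. There is a random router with $\mathbb P(g(x)=1)=\psi(s(x))$ that always has at most $V(\psi)+2$ thresholds. If $\psi$ is nondecreasing, one threshold suffices.*

*Proof.* Write $\psi_j=V_j^+-V_j^-$, where $V_j^\pm$ are the cumulative upward and downward increments. Draw $U$ uniformly from $[0,1)$. On the $j$th piece, set
$$g=\lfloor V_j^++U\rfloor-\lfloor V_j^-+U\rfloor.$$
This lies in $\{0,1\}$ and has mean $\psi_j$. Starting from $0$, it changes at most $\lfloor V_l^++U\rfloor+\lfloor V_l^-+U\rfloor$ times. That count is at most $V(\psi)+2$, and at most $1$ when $\psi$ is nondecreasing. $\square$

The negative-moment identity below is classical (Chao and Strawderman, 1972). Storey et al. (2004) use it in a similar way for multiple testing.

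**Lemma 8 (One-sided bias).** *If $K\sim\mathrm{Binomial}(l,p)$ with $l\ge1$, then*
$$0\le\mathbb E\,w\Big(\frac{K+1}{l+1}\Big)-w(p)\le C\Big(\frac1l+l^{-1/2}e^{-l(p-\alpha)^2}\Big).$$

*Proof.* For $p>0$, we have $\mathbb E\frac{l+1}{K+1}=(1-(1-p)^{l+1})/p\le1/p$. This gives the lower bound, which is trivial for $p=0$.

For the upper bound, replacing $(K+1)/(l+1)$ by $K/l$ costs at most $1/(\alpha l)$. Put $\xi=K/l-p$ and $w'(\alpha)=0$. Since $w$ is concave on each side of $\alpha$, we have $w(p+\xi)\le w(p)+w'(p)\xi$ whenever $|\xi|\le|p-\alpha|$. Otherwise this inequality fails by at most $2|\xi|/\alpha$. By Cauchy–Schwarz and Hoeffding's inequality,
$$\mathbb E\big[|\xi|\,\mathbf 1\{|\xi|>|p-\alpha|\}\big]\le l^{-1/2}e^{-l(p-\alpha)^2}.\qquad\square$$

The last lemma gives a nearly unbiased estimator whose mean absolute size is of order $(m\log n)^{-1/2}$, compared with $m^{-1/2}$ for the centered sample mean.

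**Lemma 9 (Small mean deviation).** *Use the parameters in (9), with $n$ large. For each $q\in[0,1]$ there is a statistic $\tilde Z\in[-\zeta,\zeta]$ of $m$ binary labels with the following property. If the labels are independent, with means $p_i\in[q-4\delta,q+4\delta]$ averaging to $\bar p$, then*
$$|\mathbb E\tilde Z-(\bar p-q)|\le C/n,\qquad \mathbb E|\tilde Z|\le C/\lambda.$$

*Proof.* Choose finite-difference weights $\chi_0,\dots,\chi_r$ such that $\sum_j\chi_jQ(j)=Q'(0)$ for every polynomial $Q$ of degree at most $r$. Define
$$\Lambda(z)=\prod_{i=1}^m\Big(1+\frac{z(L_i-q)}m\Big),\qquad Z=\frac1\lambda\sum_{j=0}^r\chi_j\Lambda(j\lambda).$$
Let $\tilde Z$ be $Z$ clipped to $[-\zeta,\zeta]$. For large $n$, we have $1\le\lambda\le m/r$, $\lambda\delta\le n^{-\beta/2}$ and $\zeta\le1$.

The polynomial $\mathbb E\Lambda(z)=\prod_i(1+z(p_i-q)/m)$ has linear coefficient $\bar p-q$. Its $l$th coefficient is at most $(4\delta)^l/l!$ in absolute value. Therefore
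$$|\mathbb EZ-(\bar p-q)|\le C\lambda^{-1}(\lambda\delta)^{r+1}\le C/n.$$

For $0\le z\le r\lambda$, the variable $\Lambda(z)$ is nonnegative and has mean at most $e^{4z\delta}\le C$. Hence $\mathbb E|\tilde Z|\le\mathbb E|Z|\le C/\lambda$.

On the same range, $\Lambda(z)\le e^{z(\bar L-q)}$, where $\bar L$ is the mean label. Hoeffding's lemma gives
$$\mathbb E\Lambda(z)^r\le\exp\Big(4rz\delta+\frac{r^2z^2}{8m}\Big)\le Cn^{1/8}.$$
Since $\lambda\zeta\ge r^{-2}n^\beta$ and $r\beta\ge2$, clipping changes the mean by at most
$$\zeta^{1-r}\,\mathbb E|Z|^r\le C\zeta(\lambda\zeta)^{-r}n^{1/8}\le C/n.\qquad\square$$
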